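# Which observations should be held out? Sequential splitting for classification accuracy tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classification accuracy test trains on part of the data and counts correct predictions on the rest. For a high-dimensional Gaussian mean shift and a random even split, Kim, Ramdas, Singh and Wasserman showed that linear discriminant analysis (LDA) has asymptotic relative efficiency $1/\sqrt\pi\approx0.564$ with respect to Hotelling's test. We ask whether it matters *which* observations are held out. If labels are revealed one at a time, and each choice uses only the features and the labels already seen, then the count remains exactly binomial under the null. We prove that always training on the least confidently classified point raises the efficiency to $4/(3\sqrt\pi)\approx0.752$ for an even split, and above $0.83$ for a two-to-one split. At every splitting ratio, this choice is optimal among all sequential splits and all classifiers. If the classifier may also be updated between predictions, an explicit rule has efficiency above $0.991$, and no rule reaches $1$. The same constants apply to LDA with unknown covariance when $d/n\to c<1$. The proofs show that the margins behave like Brownian particles removed at unit rate.

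**Keywords:** classification accuracy, two-sample testing, sample splitting, uncertainty sampling, free boundary problem.

## 1 Introduction

A popular way to compare two samples is to train a classifier on part of the data and check whether it beats chance on the rest. Kim et al. (2021) measured the price of this practice for two high-dimensional Gaussians with different means. For balanced samples, the held-out accuracy of LDA has asymptotic relative efficiency (ARE) at most $1/\sqrt\pi$, attained by an even split. Their analysis optimizes *how many* observations are held out.

The question of this paper is "*does it matter which observations are held out, and what is the best choice?*" We find that almost all of the loss in efficiency can be recovered by this choice. The statistic remains a count of correct predictions, compared with a binomial table.

### 1.1 Practical motivation

An ARE of $1/\sqrt\pi$ means 77% more observations for the same power, a serious cost in fields such as neuroimaging. Holding out data remains attractive because its null distribution is known exactly for every classifier. By contrast, exact calibration of cross-validated accuracy generally requires refitting under permutations. Choosing the split keeps the exact null and needs no new data. For LDA it takes $O(n^2)$ operations once the pairwise inner products are computed.

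### 1.2 Overview of the main results

- **Brownian limit (Propositions 3.1 and 3.2):** For every adaptive order of revealing labels, the margins of the unrevealed points follow the heat equation with mass removed at unit rate. The local power is determined by where the mass is removed.
- **The optimal split (Theorems 4.1 and 4.2):** Training on the least confident points is optimal at every splitting ratio. Its efficiency has a closed form up to the even split, and the best ratio is no longer one half.
- **Nearly full efficiency (Theorems 5.1 and 5.2):** A rule that trains on points with margin near $0$ and scores points with margin near $\pm1$ loses less than 1%. Some loss is unavoidable.

| Order of revealing labels | Classifier | Efficiency | Extra data, known $\Sigma$ |
|---|---|---|---|
| label-blind, 1:1 split | frozen | $1/\sqrt\pi$ | 77% |
| least confident first, 1:1 split | frozen | $4/(3\sqrt\pi)$ | 33% |
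| least confident first, 2:1 split | frozen | $>0.83$ | $<21\%$ |
| label-blind, all points scored | updated | $4/(3\sqrt\pi)$ | 33% |
| two-threshold rule | updated | $>0.991$ | $<1\%$ |

### 1.3 Interpreting the results

In any order of the data, Hotelling's statistic is essentially a sum of labels times margins, each margin being computed from the earlier points. A count of correct predictions replaces the margin by $0$ for a training point and by its sign for a test point. Information is lost because the margins do not take only three values. By choosing the order, the analyst can make them nearly do so.

Two cautions apply. The scored points are the easy ones, so their accuracy is not an estimate of population accuracy. Also, the level is exact for all distributions and sample sizes, but the power results are asymptotic and Gaussian. No simulations are reported.

### 1.4 Related work

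Lopez-Paz and Oquab (2017) use the binomial null for held-out accuracy. Gerber, Han and Polyanskiy (2023) show that accuracy tests attain minimax rates in several nonparametric problems, without tracking constants. Kim and Ramdas (2024) keep the random split but use real-valued scores, which gives the factor $1/\sqrt2\approx0.707$. Our even split exceeds this with hard predictions. Scoring each point before training on it is the progressive validation of Blum, Kalai and Langford (1999).

The closest work is Duan, Ramdas and Wasserman (2022), who unmask treatment assignments in an adaptive order and bet on them. The validity argument in Proposition 2.1 is theirs in substance. They recommend revealing the most confident points first and assess power by simulation. Li et al. (2022) train on a uniform subsample and spend a limited label budget on the most confident points. Querying the least confident point is the uncertainty sampling of Lewis and Gale (1994), and letting a learner choose its order goes back to Goldman and Sloan (1994). To our knowledge, neither the efficiency of such designs nor an optimal design has been determined.

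Our limit equations are relatives of the inverse first-passage problem (Chen et al., 2011; Ekström and Janson, 2016) and of particle systems with selection (Carinci et al., 2016). From this literature we borrow the comparison of cumulative distribution functions. Condition (3.4) below is a weak formulation in the manner of Atar (2020). Tang and Tsai (2018) find a similar change of phase at time $1/2$ in another control problem. Those particles have independent driving noises, whereas here one label moves all margins at once.

**Paper outline.** Section 2 defines the tests and Section 3 gives the limit theory. Sections 4 and 5 treat frozen and updated classifiers. Open problems and proofs are in the appendices.

**Notation.** We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$. The $\mathcal N(0,t)$ density is $p_t$, and $\delta_x$ with a subscript is a unit mass at $x$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm Fr}$. We set $\operatorname{sign}(0)=1$ and break ties by index.

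## 2 Background

### 2.1 Two-sample testing

We observe i.i.d. pairs $(Z_i,Y_i)$, $i\le n$. The label $Y_i$ is a fair sign. The feature $Z_i\in\mathbb R^d$ has law $\mathbb P_0$ if $Y_i=-1$ and $\mathbb P_1$ otherwise. We test $H_0:\mathbb P_0=\mathbb P_1$.

Our tests also apply to two samples of fixed size $n/2$. Draw $n-\lceil n^{2/3}\rceil$ fair signs, attach to each an unused observation from the corresponding sample, and accept $H_0$ if a sample runs out. This preserves the level and the limiting power.

### 2.2 Sequential accuracy tests

Let $\mathcal F_0$ be generated by all the features and any auxiliary randomness. A *design* is an ordering $I_1,\dots,I_n$ of the observations in which $I_k$ is $\mathcal F_{k-1}$-measurable, where
$$\epsilon_k=Y_{I_k},\qquad \mathcal F_k=\mathcal F_0\vee\sigma(\epsilon_1,\dots,\epsilon_k).$$
It is *label-blind* if the whole ordering is $\mathcal F_0$-measurable. Let $R_k$ be the set of indices unrevealed after step $k$.

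A *sequential accuracy test* also chooses an $\mathcal F_{k-1}$-measurable prediction $s_k\in\{-1,0,1\}$, where $0$ means that step $k$ is not scored. The number $m=\sum_k|s_k|$ of scored steps must be $\mathcal F_0$-measurable. The test rejects when $\#\{k:s_k=\epsilon_k\}$ exceeds the $1-\alpha$ quantile of $\mathrm{Bin}(m,1/2)$.

A *held-out test with ratio* $\kappa\in(0,1)$ is the special case in which the first $n_{\rm tr}=\lfloor\kappa n\rfloor$ steps are unscored, all later steps are scored, and the later $I_k,s_k$ are $\mathcal F_{n_{\rm tr}}$-measurable. Thus a single frozen classifier is evaluated on all the remaining points.

**Proposition 2.1.** *Under $H_0$ and given $\mathcal F_0$, the number of correct predictions is exactly $\mathrm{Bin}(m,1/2)$.*

Indeed, the unrevealed labels remain independent fair signs at every step. Hence $\prod_{l\le k}e^{\lambda s_l\epsilon_l}(\cosh\lambda)^{-|s_l|}$ is a martingale, and $\sum_k s_k\epsilon_k$ has conditional moment generating function $(\cosh\lambda)^m$.

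### 2.3 Linear discriminant classifiers and their margins

Let $\bar Z$ be the mean of all the features and $A$ a positive definite weight matrix. Put $K_{ii}=0$ and
$$K_{ij}=(Z_i-\bar Z)^\top A(Z_j-\bar Z)/\hat\sigma\qquad(i\ne j),$$
where $\hat\sigma>0$ makes the off-diagonal entries have mean square one. The *margin* of point $i$ after $k$ steps is
$$h_i(k)=n^{-1/2}\sum_{l\le k}\epsilon_lK_{iI_l}.$$
Its sign is the prediction of LDA trained on the first $k$ labels and centered at $\bar Z$.

## 3 Limiting distribution of the margins

### 3.1 Assumptions

- **(A1)** *High dimension:* $d\to\infty$ and $d/n\to c\in[0,\infty)$.
- **(A2)** *Local alternative:* $\mathbb P_0=\mathcal N(\mu-\delta/2,\Sigma)$ and $\mathbb P_1=\mathcal N(\mu+\delta/2,\Sigma)$. With $\rho^2=\delta^\top\Sigma^{-1}\delta$, we have $n\rho^2/\sqrt{32d}\to\theta\in(0,\infty)$.
- **(A3)** *Weight matrix:* one of the following holds, and defines a constant $r$.
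  - (i) $A=\Sigma^{-1}$, and $r=1$.
  - (ii) $c<1$, $A^{-1}=\sum_i(Z_i-\bar Z)(Z_i-\bar Z)^\top$, and $r=\sqrt{1-c}$.
  - (iii) $A$ is non-random, the eigenvalues of $A\Sigma$ stay in a compact subset of $(0,\infty)$, and $\operatorname{tr}(A\Sigma)/\sqrt{d\operatorname{tr}\{(A\Sigma)^2\}}\to r$.

From now on, *the null* is this model with $\delta=0$. *Power* is averaged over $\Sigma^{-1/2}\delta$ uniform on the sphere of radius $\rho$. In cases (i) and (ii), the joint law of $K$ and the labels depends on $\delta$ only through $\rho$. In those cases, Theorems 4.1 and 5.1 therefore give the power at every individual alternative.

The benchmark power is $\Phi(-z_\alpha+r\theta)$. In case (i) this is the minimax power, attained by Hotelling's test with known $\Sigma$ (Kim et al., 2021). In case (ii) it is the limiting power of Hotelling's $T^2$ test, and for $A=I$ it is that of the Bai–Saranadasa test (both from Bai and Saranadasa, 1996).

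We say that a test has *efficiency* $e$ if its power tends to $\Phi(-z_\alpha+er\theta)$. In case (i), this is the ARE.

### 3.2 A Brownian limit for every design

Let $\xi_i=\Sigma^{-1/2}(Z_i-\mu)$, $L_{ij}=\xi_i^\top\xi_j/\sqrt d$ for $i\neq j$, and $L_{ii}=0$. We track the margin together with the part of the oracle margin that it misses:
$$G_{ij}=(K_{ij},\,L_{ij}-rK_{ij})^\top,\qquad X_i(k)=n^{-1/2}\sum_{l\le k}\epsilon_lG_{iI_l}.$$
Points of $\mathbb R^2$ are written $(x,\zeta)$. With $k=\lfloor nt\rfloor$, the unrevealed points and the next point chosen are described by
$$U^n_t=\frac1n\sum_{i\in R_k}\delta_{X_i(k)},\qquad V^n_t=\delta_{X_{I_{k+1}}(k)},\qquad V^n=dt\,V^n_t .$$

Let $\Gamma=\operatorname{diag}(1,1-r^2)$ and $\Pi_t=\mathcal N(0,t\Gamma)$. A *removal scheme* is a measure $V=dt\,V_t$ on $[0,1]\times\mathbb R^2$ with finite fourth moment, where each $V_t$ is a probability measure, such that
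$$U_t:=\Pi_t-\int_0^t\Pi_{t-s}*V_s\,ds\ \ge0\qquad(0\le t\le1).\tag{3.1}$$
The $x$-marginals $u_t$ of $U_t$ and $\nu=dt\,\nu_t$ of $V$ then satisfy
$$u_t=p_t-\int_0^tp_{t-s}*\nu_s\,ds\ \ge0.\tag{3.2}$$
Since $U_t$ has mass $1-t$, we have $U_1=0$. Taking second moments in (3.1) gives
$$\int(x,\zeta)^\top(x,\zeta)\,dV=\Gamma/2.\tag{3.3}$$

**Proposition 3.1.** *Assume (A1), (A3) and the null, and take any sequence of designs. Every subsequence has a further subsequence along which, on a common probability space, the following holds almost surely. There is a removal scheme $V$, possibly random, such that $V^n\to V$, and $U^n_{t_n}\to U_t$ whenever $t_n\to t$. The convergence is weak and the fourth moments stay bounded.*

*If $I_k$ always minimizes $\psi(h_i(k-1))$ over $i\in R_{k-1}$ for a fixed continuous function $\psi$, then for almost every $t$,*
$$\psi(x)\le\psi(x')\quad\text{for all }x\in\operatorname{supp}\nu_t,\ x'\in\operatorname{supp}u_t.\tag{3.4}$$

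We call such a $V$ a *limit scheme* of the design.

### 3.3 From margins to power

Define the oracle margin $\ell_k$ and its normalized inner product with the predictions:
$$\ell_k=n^{-1/2}\sum_{l<k}\epsilon_lL_{I_kI_l}=(r,1)X_{I_k}(k-1),\qquad E_n=\sqrt{\frac2{nm}}\sum_ks_k\ell_k.$$

**Proposition 3.2.** *Assume (A1)–(A3), and suppose that $m/n\to q>0$ in null probability. If $E_n\to a$ in null probability, then the power tends to $\Phi(-z_\alpha+a\theta)$. If $E_n\le a+o_P(1)$, then this value bounds the limit superior of the power. For a held-out test, the sum defining $\ell_k$ may be restricted to $l\le n_{\rm tr}$.*

## 4 Asymptotic power of held-out accuracy

We first record that choosing the order from the features alone does not change the power of LDA.

**Proposition 4.1.** *Assume (A1)–(A3) and use any label-blind design. Held-out LDA with ratio $\kappa$ has efficiency $2\sqrt{\kappa(1-\kappa)/\pi}$. Progressive validation, which uses $s_k=\operatorname{sign}h_{I_k}(k-1)$ at every step, has efficiency $4/(3\sqrt\pi)$.*

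For a random split, the first formula is that of Kim et al. (2021).

The *least-confident split* instead lets $I_k$ minimize $|h_i(k-1)|$ over $R_{k-1}$ for $k\le n_{\rm tr}$. It then predicts $\operatorname{sign}h_i(n_{\rm tr})$ for each remaining point.

**Theorem 4.1.** *Under (A1)–(A3), the least-confident split has an efficiency $e(\kappa)$ that depends only on $\kappa$. For $\kappa\le1/2$,*
$$e(\kappa)=\frac2{\sqrt\pi}\sqrt{\frac{\kappa}{1-\kappa}}\Big(1-\frac{2\kappa}3\Big).$$
*In particular $e(1/2)=4/(3\sqrt\pi)$. Moreover $e(2/3)>0.83$.*

The formula is increasing on $(0,1/2]$, so the even split is no longer best. The value $1/2$ now marks a change of phase. Until half of the labels have been revealed, the rule finds points of asymptotically zero margin. After that, points do not reach the decision boundary fast enough.

**Theorem 4.2.** *Assume (A1) and (A2). Take any held-out test with ratio $\kappa$, whose design and classifier are arbitrary and may depend on $\mu$, $\Sigma$ and $\rho$. Its power is at most $\Phi(-z_\alpha+e(\kappa)\theta)+o(1)$.*

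The minimal power over directions is at most the average power. Hence the least-confident split with $A=\Sigma^{-1}$ is asymptotically minimax among the held-out tests of Section 2.2 with ratio $\kappa$.

## 5 Asymptotic power with an updated classifier

Once a prediction has been scored, its label can be used for training without affecting Proposition 2.1.

**The two-threshold test.**

- At step $k$, choose the unrevealed point that maximizes $\big||h_i(k-1)|-\tfrac12\big|$. Call the step *eligible* if $|h_{I_k}(k-1)|>\frac12$.
- Before seeing any label, run this rule once with independent coin flips in place of the labels. Let $m$ be the number of eligible steps in that dry run.
- Run the rule on the true labels. Score the eligible steps with $s_k=\operatorname{sign}h_{I_k}(k-1)$ until $m$ steps have been scored. If the number of steps left ever equals the number still to be scored, score all of them.

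The only purpose of the dry run is to fix $m$ in advance, so that the null is exactly binomial.

**Theorem 5.1.** *There is a universal constant $e_*>0.991$ such that, under (A1)–(A3), the two-threshold test has efficiency $e_*$.*

The proof shows that during the first $5/6$ of the steps, the chosen margins are asymptotically exactly $0$ or $\pm1$. The small remaining loss cannot be removed entirely.

**Theorem 5.2.** *There is a universal constant $\bar e<1$ with the following property. Under (A1) and (A2), every sequential accuracy test with $m/n\to q>0$ in null probability has power at most $\Phi(-z_\alpha+\bar e\theta)+o(1)$.*

## 6 Conclusion

The factor $1/\sqrt\pi$ can be read as $1/\sqrt2$ for splitting the sample times $\sqrt{2/\pi}$ for replacing margins by signs. Both losses arise almost entirely from choosing the split without the labels. Sequential use of the labels keeps the exact binomial null and reduces the extra data required from 77% to less than 1%.

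## A Open problems

- We bound but do not evaluate $\sup_\kappa e(\kappa)$ and the best constant $\bar e\in(0.991,1)$.
- In case (iii) of (A3), our results concern average power. A version for each fixed direction remains open.
- The best designs for unbalanced samples, heavy tails and nonlinear alternatives are unknown.

## B Technical proofs

### B.1 Supporting lemmas

**Lemma B.1.** *Under (A1), (A3) and the null, $n^{-2}\sum_{i,j}\|G_{ij}\|^4=O_P(1)$. For each $\lambda\in\mathbb R^2$, the matrices with entries $g_{ij}=\lambda^\top G_{ij}$ and $g_{ij}^2-\lambda^\top\Gamma\lambda$ have operator norm $o_P(n)$.*

*Proof.* First replace $\hat\sigma$ by the constant $\sigma_n$, equal to $\sqrt{\operatorname{tr}\{(A\Sigma)^2\}}$ for non-random $A$ and to $\sqrt{d(1-c)}/n$ in case (ii). We claim:

$(*)$ $G_{12}$ is bounded in every $L^p$, and $G_{12},G_{23},G_{34},G_{41}$ converge jointly in law to independent $\mathcal N(0,\Gamma)$ vectors.

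Suppose $(*)$ holds, and let $B$ be either matrix. Exchangeability and uniform integrability give
$$\mathbb E\operatorname{tr}B^4=n^4\,\mathbb E[B_{12}B_{23}B_{34}B_{41}]+O(n^3)=o(n^4).$$
This proves the lemma with $\sigma_n$. Taking $\lambda=(1,0)^\top$ and summing the entries of the second matrix gives $\hat\sigma/\sigma_n\to1$ in probability. Restoring $\hat\sigma$ therefore changes both matrices by $o_P(n)$ in Frobenius norm.

To prove $(*)$, let $W$ have four independent standard Gaussian rows $W_i$. Let $D_1,D_2$ be diagonal, with $\|D_j\|_{\rm Fr}\to1$, $\|D_j\|_{\rm op}\to0$ and $\operatorname{tr}D_1D_2\to r$. For each coordinate $a$, the four products $W_{ia}W_{ja}$ along the cycle are orthonormal. By Lindeberg's theorem, the four pairs $(W_i^\top D_1W_j,W_i^\top D_2W_j)$ converge to independent standard normal pairs with correlation $r$. Their moments are bounded by Gaussian hypercontractivity. It remains to reduce $(K_{ij},L_{ij})$ to this form.

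*Non-random $A$.* Replacing $\bar Z$ by $\mu$ changes $K_{ij}$ by $O(n^{-1/2}+\sqrt d/n)$ in every $L^p$. Diagonalizing $\Sigma^{1/2}A\Sigma^{1/2}$ gives the required form.

*Case (ii).* Let $M$ be the Gram matrix of the vectors $\xi_i-\bar\xi$, and $\Theta$ the projection onto its range. Off the diagonal, $K=\Theta/\sigma_n$. As above, $L_{ij}-M_{ij}/\sqrt d\to0$ in every $L^p$. By rotation invariance we may write
$$M=O\operatorname{diag}(\tau_a)O^\top,\qquad\Theta=O\operatorname{diag}(1\{a\le d\})O^\top.$$
Here the $n-1$ columns of $O$ are a uniform orthonormal basis of $\mathbf 1^\perp$. The $\tau_a$ are independent of $O$, and are the eigenvalues of a $d$-dimensional standard Wishart matrix with $n-1$ degrees of freedom, padded with zeros. Put
$$D_1=\frac{\operatorname{diag}(1\{a\le d\}-d/(n-1))}{\sqrt{d(1-c)}},\qquad D_2=\frac{\operatorname{diag}(\tau_a-\bar\tau)}{n\sqrt d}.$$
Standard Wishart estimates give $\sum\tau_a=nd(1+o_P(1))$ and $\sum\tau_a^2=n^2d(1+c+o_P(1))$, with $\max\tau_a/n$ bounded in every $L^p$. So $D_1,D_2$ satisfy the conditions above in probability, with $r=\sqrt{1-c}$, and $\|D_2\|_{\rm Fr}$ is bounded in every $L^p$.

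Distinct rows $o_i,o_j$ of $O$ have inner product $-1/n$. Hence $(K_{ij},L_{ij})=n(o_i^\top D_1o_j,\,o_i^\top D_2o_j)+o(1)$ in every $L^p$. The first four rows of $O$ are distributed as $n^{-1/2}\Xi W$, where
$$\Xi=(I_4-\mathbf 1\mathbf 1^\top/n)^{1/2}(WW^\top/n)^{-1/2}\to I_4\quad\text{in every }L^p.$$
Since $\operatorname{tr}D_j=0$, all entries of $WD_jW^\top$ are bounded in every $L^p$. We may therefore replace $\Xi$ by $I_4$. Conditioning on $\tau$ proves $(*)$. ∎

When applying the next lemma, we condition on $\mathcal F_0$ and treat the bounds of Lemma B.1 as deterministic. This excludes an event of arbitrarily small probability.

For $\eta>0$, cut $\{1,\dots,n\}$ into consecutive blocks of length $\lceil\eta n\rceil$, and let $k'$ be the first index in the block of $k$. Call random vectors $w(1),\dots,w(n)\in\mathbb C^n$ *slowly varying* if their entries have modulus at most one and, for some constant $C$, every $\eta$ and all large $n$,
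$$\mathbb E\sum_k\|w(k)-w(k')\|^2\le C\eta n^2 .$$

**Lemma B.2.** *Let $\|B\|_{\rm Fr}=O(n)$ and $\|B\|_{\rm op}=o(n)$. For slowly varying $w$, put $a_k=n^{-1}(Bw(k))_{I_k}$. Then $\mathbb E\,n^{-1}\sum_k|a_k|\to0$. If also $\sum B_{ij}^4=O(n^2)$, then $\mathbb E\,n^{-1}\sum_k|a_k|^2\to0$.*

*Proof.* Write $w(k)=\{w(k)-w(k')\}+w(k')$. The $I_k$ are distinct, so Cauchy–Schwarz gives
$$\frac1n\sum_k|a_k|\le\frac{\|B\|_{\rm Fr}}{n^2}\Big(\sum_k\|w(k)-w(k')\|^2\Big)^{1/2}+\Big\lceil\frac1\eta\Big\rceil\frac{\|B\|_{\rm op}}n .$$
Let $n\to\infty$ and then $\eta\to0$. For the second claim, use $n^{-1}\sum|a_k|^4\le n^{-2}\sum B_{ij}^4$ and Hölder's inequality. ∎

Write $\mathcal H=\partial_t-\frac12\partial_x^2$, understood in the sense of distributions. For signed measures $\omega=ds\,\omega_s$ with $\int_0^1\|\omega_s\|_{\rm TV}^4ds<\infty$, put
$$\mathcal P\omega(t,x)=\int_0^t(p_{t-s}*\omega_s)(x)\,ds .$$

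**Lemma B.3.**

*(a) $\mathcal P\omega$ is bounded and continuous on $[0,1]\times\mathbb R$, vanishes at $t=0$, and satisfies $\mathcal H\mathcal P\omega=\omega$.*

*(b) (Maximum principle.) Let $J$ be an open interval, and let $v$ be bounded and continuous on $[t_0,t_1]\times\bar J$. Suppose that $v\le0$ at $t=t_0$ and on $\partial J$, and that $\mathcal Hv\le0$ in the interior of $\{v>0\}$. Then $v\le0$.*

*(c) If $\mathcal P\omega=0$ holds $|\omega|$-almost everywhere, then $\omega=0$.*

*Proof.* (a) By Hölder's inequality, the times $s>t-\eta$ contribute $O(\eta^{1/4})$ uniformly. The rest is bounded and continuous. The equation is Duhamel's formula.

(b) Suppose not. For small $\eta$, the function $\tilde v=v-\eta\{x^2+2t+(t_1-t)^{-1}\}$ has a positive maximum, attained only on a compact subset of the interior of $\{v>0\}$. Near that set, $\mathcal H\tilde v\le-\eta$. A fine mollification of $\tilde v$ has a local maximum nearby, at which $\mathcal H\ge0$. This is a contradiction.

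(c) The measure $\omega$ vanishes on the open set $\{\mathcal P\omega\neq0\}$. Apply (b) to $\pm\mathcal P\omega$. ∎

By (a), every solution of (3.2) has a density $u=p-\mathcal P\nu$ that is continuous for $t>0$ and satisfies $\mathcal Hu=-\nu$. Integrating over an interval with fixed center $x_0$ gives, in the variables $(t,y)$ with $y>0$,
$$\mathcal H\,u_t[x_0-y,x_0+y]=-\nu_t[x_0-y,x_0+y].\tag{B.1}$$

**Lemma B.4.** *Let $V$ be a removal scheme. Suppose that for almost every $t$, the function $u(t,\cdot)$ vanishes on an open set, symmetric about zero, whose closure contains $\operatorname{supp}\nu_t\setminus\{0\}$. Then $\int f(x)\zeta\,dV=\int f(x)\zeta\,dU_t=0$ for every bounded odd $f$ and every $t$.*

*Proof.* Let $\omega_s(dx)=\int\zeta\,V_s(dx,d\zeta)$, and let $\omega^o$ be its odd part in $x$. By (3.1), the measure $\int\zeta\,U_t(dx,d\zeta)$ has density $-\mathcal P\omega(t,\cdot)$. It is absolutely continuous with respect to $u_t$. So this continuous density vanishes on the closure of the given open set.

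Its odd part also vanishes at $0$. Thus $\mathcal P\omega^o(t,\cdot)=0$ on $\pm\operatorname{supp}\nu_t$, and Lemma B.3(c) gives $\omega^o=0$. Both claims follow. ∎

### B.2 Proof of Proposition 3.1

**• Part 1: moments.** Each $X_i$ is a martingale with total quadratic variation $n^{-1}\sum_j\|G_{ij}\|^2$. Burkholder's inequality and Lemma B.1 give
$$C_n:=n^{-1}\sum_i\max_k\|X_i(k)\|^4=O_P(1).$$
This bounds the fourth moments of $V^n$ and of every $U^n_t$.

**• Part 2: the heat equation.** Fix $\lambda\in\mathbb R^2$. Put $\gamma=\lambda^\top\Gamma\lambda$, $g_{ij}=\lambda^\top G_{ij}$, and
$$w_i(k)=1\{i\in R_k\}\,e^{\mathrm i\lambda^\top X_i(k-1)}.$$
The vector $w(k)$ is $\mathcal F_{k-1}$-measurable, and
$$|w_i(k)-w_i(k')|^2\le1\{i\in R_{k'}\setminus R_k\}+|\lambda^\top(X_i(k-1)-X_i(k'-1))|^2 .$$
By orthogonality of martingale increments, the expected sum over $i$ and $k$ is at most $\lceil\eta n\rceil(n+\|g\|_{\rm Fr}^2/n)$. So $w$ is slowly varying.

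Let hats denote Fourier transforms at $\lambda$. Step $k$ changes $\hat U^n$ by
$$-\frac1ne^{\mathrm i\lambda^\top X_{I_k}(k-1)}+\frac1n\sum_iw_i(k)\big(e^{\mathrm i\epsilon_kg_{iI_k}/\sqrt n}-1\big).$$
Let $a_k$ and $a'_k$ be as in Lemma B.2 for the matrices $(g_{ij})$ and $(g_{ij}^2-\gamma)$. By Taylor's theorem, the second term equals
$$\frac{\mathrm i\epsilon_ka_k}{\sqrt n}-\frac{\gamma\hat U^n_{(k-1)/n}+a_k'}{2n}+O\Big(n^{-2}+n^{-5/2}\sum_i|g_{iI_k}|^3\Big).$$
The remainders sum to $O(n^{-1/2})$. The $a_k'$ terms are negligible by Lemma B.2. The $a_k$ terms form a martingale, which is negligible by the same lemma and Doob's inequality. Hence, uniformly in $t$,
$$\hat U^n_t=1-\frac\gamma2\int_0^t\hat U^n_s\,ds-\int_0^t\hat V^n_s\,ds+o_P(1).$$
Solving this linear equation gives, uniformly in $t$,
$$\hat U^n_t=e^{-\gamma t/2}-\int_0^te^{-\gamma(t-s)/2}\hat V^n_s\,ds+o_P(1).\tag{B.2}$$

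**• Part 3: limits.** The measures $V^n$, the bounds $C_n$, and the maximal errors in (B.2) for $\lambda\in\mathbb Q^2$ are jointly tight. By the theorems of Prokhorov and Skorokhod, we may assume that they converge almost surely along a subsequence.

If $t_n\to t$, the measures $U^n_{t_n}$ are then tight. By (B.2), each of their weak limits has the Fourier transform of $U_t$ in (3.1). Thus $U^n_{t_n}\to U_t$, and $U_t\ge0$.

For a design that minimizes $\psi$, the function
$$(t,x)\mapsto\int\min\{1,(\psi(x)-\psi(x'))_+\}\,U^n_t(dx',d\zeta')$$
has integral zero against $V^n$. It converges locally uniformly to its continuous analogue for $U_t$. That analogue therefore has integral zero against $V$, which is (3.4). ∎

### B.3 Proof of Proposition 3.2

**• Part 1: the likelihood ratio.** Let $W=n^{-1/2}\sum_iY_i\xi_i$ and $v=\sqrt n\,\Sigma^{-1/2}\delta/2$. Then $W\sim\mathcal N(v,I)$ and $\|v\|^2/\sqrt{2d}\to\theta$. The averaged alternative has likelihood ratio $\Lambda$, the spherical average of $e^{v^\top W-\|v\|^2/2}$.

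Put $Q=(\|W\|^2-d)/\sqrt{2d}$ and $\Lambda'=e^{\theta Q-\theta^2/2}$. For independent $v,v'$ on the sphere, under the null,
$$\mathbb E\Lambda^2=\mathbb Ee^{v^\top v'}\le e^{\|v\|^4/(2d)}\to e^{\theta^2}.$$
The noncentral and central chi-square moment generating functions give $\mathbb E\Lambda\Lambda'\to e^{\theta^2}$ and $\mathbb E\Lambda'^2\to e^{\theta^2}$. Hence $\Lambda-\Lambda'\to0$ in $L^2$.

The diagonal part of $Q$ has mean zero and variance $1/n$. So for every design,
$$Q=\frac{\sqrt2}n\sum_{i<j}Y_iY_jL_{ij}+o_P(1)=\sqrt{\frac2n}\sum_k\epsilon_k\ell_k+o_P(1).$$

**• Part 2: change of measure.** Let $b_k=\theta\sqrt{2/n}\,\ell_k$. Proposition 3.1 and (3.3) give $\sum b_k^2\to\theta^2$ in probability and $\sum b_k^4=O_P(1/n)$. Therefore
$$\tilde\Lambda:=\prod_k\frac{e^{\epsilon_kb_k}}{\cosh b_k}=\Lambda+o_P(1).$$
Both $\Lambda$ and $\tilde\Lambda$ have mean one, and $\Lambda$ is uniformly integrable. So $\mathbb E|\Lambda-\tilde\Lambda|=2\mathbb E(\Lambda-\tilde\Lambda)_+\to0$. We may thus compute the power under the law with density $\tilde\Lambda$, which is contiguous to the null.

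Under this law, $\mathbb E[\epsilon_k\mid\mathcal F_{k-1}]=\tanh b_k$, and
$$\frac1{\sqrt m}\sum_ks_k\epsilon_k=\frac1{\sqrt m}\sum_ks_k(\epsilon_k-\tanh b_k)+\theta E_n+o_P(1).$$
The first term on the right is a martingale with increments at most $2/\sqrt m$ and total conditional variance tending to one. It converges to $\mathcal N(0,1)$. The critical value for the left side tends to $z_\alpha$, which proves both statements about power.

**• Part 3: held-out tests.** Restricting $\ell_k$ to $l\le n_{\rm tr}$ changes $n^{-1}\sum s_k\ell_k$ by $n^{-1/2}\sum_{l>n_{\rm tr}}\epsilon_la_l$, where $a_l=n^{-1}\sum_{k>l}s_kL_{I_kI_l}$ is $\mathcal F_{n_{\rm tr}}$-measurable. Apply Lemma B.2 to $B=L$ and the slowly varying vectors $w_{I_k}(l)=s_k1\{k>l\}$. It shows that the variance of this change tends to zero. ∎

### B.4 Proof of Proposition 4.1

Fix $t$. For a label-blind design, $R_{\lfloor nt\rfloor}$ is $\mathcal F_0$-measurable. Repeat Part 2 of Section B.2 up to time $t$, with this set in place of $R_k$. No point of the set is removed, so every limit scheme has $U_t=(1-t)\Pi_t$. Taking Fourier transforms in (3.1) then gives $V_t=\Pi_t$ for almost every $t$.

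Now $\int\operatorname{sign}(x)(rx+\zeta)\,d\Pi_t=r\sqrt{2t/\pi}$. The limits of $E_n$ for the two tests are therefore
$$r\sqrt{2(1-\kappa)}\sqrt{2\kappa/\pi}\qquad\text{and}\qquad r\sqrt2\int_0^1\sqrt{2t/\pi}\,dt .$$
Apply Proposition 3.2. ∎

### B.5 Proof of Theorems 4.1 and 4.2

Continuing the least-confident rule to step $n$ does not change $U^n_\kappa$. So consider a limit scheme that satisfies (3.4) with $\psi(x)=|x|$. Put
$$F(t,x)=u_t[-x,x],\qquad N(t,x)=\nu_t[-x,x].$$
By (B.1), $\mathcal HF=-N$. By (3.4), $N=1$ almost everywhere on $\{F>0\}$.

**• Part 1: uniqueness and optimality.** Let $F',N'$ come from any solution of (3.2). The function $F-F'$ is bounded and continuous, and vanishes at $t=0$ and at $x=0$. Where it is positive we have $F>0$, and so $\mathcal H(F-F')=N'-1\le0$. The maximum principle gives $F\le F'$.

Hence $F$ is the same for all limit schemes of the least-confident rule. Moreover,
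$$\mathcal M(t):=\int|x|\,u_t(dx)=\int_0^\infty\{1-t-F(t,x)\}\,dx$$
is the largest value of the first absolute moment among all solutions of (3.2). Define $e(\kappa)=\sqrt{2/(1-\kappa)}\,\mathcal M(\kappa)$.

Let $\beta(t)$ be the distance from $0$ to $\operatorname{supp}u_t$. By (3.4), Lemma B.4 applies with the open set $(-\beta(t),\beta(t))$. Since $u_\kappa$ has no atom at zero, the least-confident split satisfies
$$E_n\to\sqrt{\frac2{1-\kappa}}\int\operatorname{sign}(x)(rx+\zeta)\,dU_\kappa=r\,e(\kappa).$$
By Proposition 3.2, its efficiency is $e(\kappa)$.

For an arbitrary held-out test, analyze the design under case (i) of (A3). Then $r=1$, and $\zeta=0$ in the limit. Thus
$$E_n\le\sqrt{\frac2{1-\kappa}}\int|x+\zeta|\,dU^n_\kappa+o_P(1)\le e(\kappa)+o_P(1).$$
This proves Theorem 4.2.

**• Part 2: the case $\kappa\le1/2$.** Removing all mass at the origin would give the density
$$u^0(t,x)=p_t(x)-\int_0^tp_s(x)\,ds=(1-2t)p_t(x)+2|x|\bar\Phi(|x|/\sqrt t).\tag{B.3}$$
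The second equality follows by differentiating in $t$. Let $F^0(t,x)=\int_{-x}^xu^0$, so that $\mathcal HF^0=-1$. Since $\mathcal H(F^0-F)=N-1\le0$, we have $F^0\le F$ at all times.

For $t\le1/2$, (B.3) is nonnegative, so the comparison in Part 1 also gives $F\le F^0$. Hence
$$\mathcal M(t)=\sqrt{2/\pi}\,\big(t^{1/2}-\tfrac23t^{3/2}\big)\qquad(t\le1/2),$$
which is the formula in Theorem 4.1.

**• Part 3: the case $\kappa=2/3$.** Put $z=x/\sqrt t$ and $\Psi(z)=\phi(z)-z\bar\Phi(z)$. Integrating (B.3) gives
$$F^0(t,x)=(1-t)\{2\Phi(z)-1\}-2tz\Psi(z).$$
We claim that
$$2z\Psi(z)\le\{2\Phi(z)-1\}\,e^{-z\sqrt{\pi/2}}\qquad(z\ge0).\tag{B.4}$$

Since $\Psi(z)=\phi(z)\int_0^\infty we^{-zw-w^2/2}dw$, we have $(\log\Psi)''=-1+\operatorname{Var}(w)$, where $w$ has density proportional to the integrand. Integration by parts gives $\mathbb Ew^2=2-z\mathbb Ew\le2$.

The Brascamp–Lieb (1976) inequality states that a density proportional to $e^{-\varphi}$ with $\varphi''>0$ has variance at most $\mathbb E[1/\varphi'']$. Together with Jensen's inequality, it gives
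$$\operatorname{Var}(w)\le\mathbb E\frac{w^2}{1+w^2}\le\frac23 .$$
Since $(\log\Psi)'(0)=-\sqrt{\pi/2}$, we obtain $\Psi(z)\le\phi(0)e^{-z\sqrt{\pi/2}-z^2/6}$. Jensen's inequality also gives $2\Phi(z)-1\ge2z\phi(0)e^{-z^2/6}$. This proves (B.4).

For $t>1/2$, it follows that $F\ge F^0>0$ whenever $x>\sqrt{2t/\pi}\log\{t/(1-t)\}$. By (3.4), this quantity bounds $|x|$ on the support of $\nu_t$. Testing $\mathcal Hu=-\nu$ against $|x|$ gives $\mathcal M'(t)=u(t,0)-\int|x|\,d\nu_t$ almost everywhere. Therefore
$$e(2/3)\ge\sqrt6\left\{\frac2{3\sqrt\pi}-\frac2{\sqrt{3\pi}}\int_{1/2}^{2/3}\log\frac t{1-t}\,dt\right\}.$$
The integral equals $\frac53\log2-\log3$, and the right side is $0.8309\ldots$ ∎

### B.6 Proof of Theorem 5.1

Write $y(x)=\big||x|-\frac12\big|$. Every limit scheme of the two-threshold design satisfies (3.4) with $\psi=-y$.

**• Part 1: no mass leaves $[-1,1]$.** For $x\ge1$, let $T(t,x)=u_t\{x':|x'|>x\}$. Where $T>0$, (3.4) forces $\nu_t\{x':|x'|>x\}=1$, so $\mathcal HT=-1$. Also $\mathcal H(b'-x)_+^2\ge-1$ for every $b'$. If $(b'-1)_+^2\ge\sup_tT(t,1)$, the maximum principle on $x>1$ therefore gives $T\le(b'-x)_+^2$.

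Let $b$ be the smallest number in $[1,\infty]$ such that every $u_t$ is supported in $[-b,b]$. We have shown that
$$b\le1+\sup_t\sqrt{T(t,1)}\le2.\tag{B.5}$$
Since $u(t,b)=0$ and $\mathcal Hu\le0$, the maximum principle on $x<b$ gives $u(t,x)\le p_t(x)-p_t(2b-x)$. For $x\ge1$,
$$\sup_t|\partial_xp_t(x)|=\frac{(3/\mathrm e)^{3/2}}{\sqrt{2\pi}\,x^2}<0.463 .$$
Hence $u(t,x)\le0.926(b-x)$ on $[1,b]$. The same argument applies on the negative side, so $T(t,1)\le0.926(b-1)^2$. Together with (B.5), this forces $b=1$. Since $\nu=-\mathcal Hu$, the measure $\nu$ is also carried by $[-1,1]$.

**• Part 2: the limit is unique.** For $0\le y\le\frac12$, now put
$$F(t,y)=u_t\{x:y(x)\le y\},\qquad N(t,y)=\nu_t\{x:y(x)\le y\}.$$
Then $F(t,0)=0$ and $F(t,\frac12)=1-t$. Applying (B.1) at $x_0=\pm\frac12$ gives $\mathcal HF=-N$. By (3.4),
$$N=0\quad\text{almost everywhere on }\{F<1-t\}.\tag{B.6}$$
Take two limit schemes. Their difference $F'-F$ is continuous and at most $2t$ in absolute value. Where it is positive, (B.6) gives $\mathcal H(F'-F)=-N'\le0$. So $F'\le F$, and by symmetry $F'=F$.

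For $0<t<1$, let $\beta(t)\in(0,\frac12]$ be the maximum of $y$ on $\operatorname{supp}u_t$. It is determined by $F$. Both densities vanish on the symmetric open set $\{x:y(x)>\beta(t)\}$. By (3.4), the closure of this set contains the supports of $\nu_t$ and $\nu_t'$, except possibly the origin. At the origin,
$$u(t,0)=\tfrac12\partial_yF(t,\tfrac12-)=u'(t,0).$$
So $u-u'=\mathcal P(\nu'-\nu)$ vanishes on both supports, and Lemma B.3(c) gives $\nu=\nu'$. Thus $\nu$ is a single deterministic measure that depends on no parameter.

The same description of the support shows that Lemma B.4 applies, and that $\nu$ puts no mass on $|x|=\frac12$.

**• Part 3: reduction to a quantization error.** Let $q=\nu\{|x|>\frac12\}$, which is positive by (3.3). Under the null, the numbers of eligible steps in the dry run and in the real run are both $qn+o_P(n)$. The scored and eligible steps therefore differ in $o_P(n)$ places. By Cauchy–Schwarz, this changes $E_n$ by $o_P(1)$. Lemma B.4 now gives
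$$E_n\to re_*,\qquad e_*=\sqrt{2/q}\int|x|\,1\{|x|>\tfrac12\}\,d\nu .$$
By Proposition 3.2, the efficiency is $e_*$.

Let $\chi(x)$ be the squared distance from $x$ to $\{-1,0,1\}$, and let $\Delta=\int\chi\,d\nu$. By (3.3),
$$\Delta=\tfrac12-\sqrt{2q}\,e_*+q\ \ge\ \tfrac12(1-e_*^2).$$
It suffices to prove $\Delta<0.0086$, since then $e_*>\sqrt{0.9828}>0.991$.

**• Part 4: no loss before time $5/6$.** Let $\bar u$ and $\bar u^0$ be the periodizations, with period one, of $u$ and of the function $u^0$ in (B.3). By Part 1, $F(t,y)=\int_{1/2-y}^{1/2+y}\bar u$. Define $F^1$ in the same way from $\bar u^0$.

Use Poisson summation and the identity $\sum_{k\ge1}\cos(2\pi kx)/(\pi k)^2=x^2-x+\frac16$. For $0\le x\le1$, they give
$$\bar u^0(t,x)=\tfrac56-t+x(1-x)+\sum_{k\ge1}\Big(2+\frac1{\pi^2k^2}\Big)e^{-2\pi^2k^2t}\cos2\pi kx.\tag{B.7}$$
This is nonnegative for $t\le\frac12$ by (B.3). It is positive at $x=0$ and $x=1$ for $t\le\frac56$, and solves the heat equation in between. By the maximum principle it is nonnegative for all $t\le\frac56$. Hence $F^1(t,y)\le F^1(t,\frac12)=1-t$ at these times.

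On $0<y<\frac12$ we have $\mathcal HF^1=0$. The difference $F^1-F$ is continuous, vanishes at both endpoints, and is at most $2t$ in absolute value. The maximum principle and (B.6) give $F^1\le F$ for $t\le\frac56$. The reverse inequality follows from $\mathcal H(F-F^1)=-N\le0$.

So $F=F^1$ and $N=0$ for $t\le\frac56$ and $y<\frac12$. In other words, $\nu_t$ is carried by $\{-1,0,1\}$ for almost every $t\le\frac56$.

**• Part 5: the last sixth.** We have $\frac12\chi''=1-\delta_{1/2}-\delta_{-1/2}$. Testing $\mathcal Hu=-\nu$ against $\chi$ on $[\frac56,1]$ gives
$$\Delta=\int\chi\,du_{5/6}+\frac1{72}-\int_{5/6}^1\bar u(t,\tfrac12)\,dt.\tag{B.8}$$
At $t=\frac56$, the series in (B.7) is smaller than $2\cdot10^{-7}$ in absolute value. So the first term of (B.8) is at most
$$2\int_0^{1/2}x^3(1-x)\,dx+2\cdot10^{-7}=\frac3{160}+2\cdot10^{-7}.$$

To bound the last term, define for $\frac56\le t\le1$
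$$F^2(t,y)=\frac{3(1-t)}{4(\frac{13}{12}-t)^{3/2}}\int_{-y}^y\big(\tfrac{13}{12}-t-z^2\big)_+\,dz .$$
The integrand is the positive part of a solution of the heat equation, and the prefactor is nonincreasing on this interval. Hence $\mathcal HF^2\le0$. Integrating over all $z$ shows that $F^2\le1-t$.

We have $F^2(\frac56,y)=y/2-2y^3/3\ge y/3$. So (B.7) gives $F\ge(1-2\cdot10^{-6})F^2$ at time $\frac56$. By (B.6) and the maximum principle, this inequality persists up to time $1$. Divide it by $2y$, let $y\to0$, and integrate in $t$:
$$\int_{5/6}^1\bar u(t,\tfrac12)\,dt\ge(1-2\cdot10^{-6})\int_{5/6}^1\frac{3(1-t)}{4\sqrt{13/12-t}}\,dt=\frac{1-2\cdot10^{-6}}{24\sqrt3}.$$
Substituting into (B.8),
$$\Delta\le\frac3{160}+\frac1{72}-\frac1{24\sqrt3}+10^{-6}<0.0086 .\qquad∎$$

### B.7 Proof of Theorem 5.2

Analyze the design under case (i) of (A3). Projecting $(\ell_k)$ onto $(s_k)$ gives
$$E_n^2=\frac2n\sum_k\ell_k^2-\frac2n\min_{a\in\mathbb R}\sum_k(\ell_k-as_k)^2 .$$
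Define
$$D(\nu)=\min_{a\in[0,\infty]}\int\min\{1,x^2,(|x|-a)^2\}\,d\nu .$$
The integrands are uniformly bounded and uniformly Lipschitz, so $D$ is weakly continuous. The solutions $\nu$ of (3.2) form a weakly closed set, and each has second moment $1/2$. This set is therefore compact, and $D$ attains its minimum $D_0$ on it. Proposition 3.1 and (3.3) give $E_n^2\le1-2D_0+o_P(1)$.

Suppose that $D_0=0$. Then some solution $\nu$ is carried by at most three values of $x$. Since $u_{1/2}$ has mass $1/2$, there is a closed interval $J$ of length $j>0$, avoiding these values, on which $u(\frac12,\cdot)\ge\eta>0$. On $J$ the density solves the heat equation. If $x_0$ is the center of $J$, the maximum principle gives
$$u(t,x)\ge\eta\,e^{-\pi^2(t-1/2)/(2j^2)}\cos\{\pi(x-x_0)/j\}\qquad(x\in J,\ \tfrac12\le t\le1).$$
This contradicts $u_1=0$. Hence $D_0>0$, and Proposition 3.2 proves the theorem with $\bar e=\sqrt{1-2D_0}$. ∎
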